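# GENERIC NECESSITY OF A SECOND ORDER CONDITION AND ACCUMULATION OF LOCAL MINIMA IN BANG-BANG CONTROL OF PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider tracking problems with distributed box-constrained controls and no Tikhonov term, and ask what happens at a local minimizer that violates Casas's sufficient second order condition. For the equation $-\Delta y+f(y)=u$ in dimension two or three, with $f$ nondecreasing and of class $C^2$, we prove a dichotomy for Baire-generic targets in $L^2$. Either the condition holds on an extended cone $E^\tau$, or the minimizer is a limit of other strict bang-bang local minimizers and the cost has no growth of finite order there. Unless $f$ is affine on the range of the states, the global minimizer is of the second kind for the generic targets of a nonempty open set. The same holds with an $L^1$ control cost, for generic pairs of target and weight. For the corresponding heat equation in dimension at least two, with $f$ affine on no interval, the local minimizers for a generic $L^2$ target form a set homeomorphic to the rational numbers.

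**Key words.** bang-bang controls, sparse controls, semilinear equations, second order conditions, Baire category, multiple local minima

**AMS subject classifications.** 49K20, 49K30, 49K40, 35J61, 35K58

## 1. Introduction.

This paper studies the local minimizers that are left out by the second order theory of control problems without Tikhonov term. Casas [3] proved that a stationary control is a strict local minimizer, with quadratic growth in the state, if the second derivative of the cost dominates the squared $L^2$ norm of the linearized state on an extended critical cone. A smaller cone and parabolic problems are treated in [5], stability in [4], and quantitative criteria for coercivity in [10].

There is good reason to regard this condition as far from necessary. Under structural assumptions on the adjoint state, the second derivative is allowed to be somewhat negative [6]. If the adjoint state is of class $C^1$ and vanishes transversally, the no-gap condition for quadratic growth in $L^1$ adds a positive integral over the switching surface to the second derivative [8], [18]. The condition of [3] ignores this term.

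Nevertheless, we show that the condition is exact for generic targets. For elliptic tracking problems in two or three dimensions and a residual set of targets in $L^2$, it is equivalent to quadratic growth, to growth of some finite order, and to isolation among local minimizers. The reason is that a small change of the target in $L^2$ can flatten the adjoint state near finitely many switching points, and this removes the surface term.

In finite dimensions, sufficient conditions are generically necessary because they generically hold [16]. Here the condition fails at the global minimizers for a whole open set of targets, unless the state equation is effectively linear. For a generic target in that set, the unique solution is therefore a limit of infinitely many strict local minimizers. For the heat equation in dimension $n\ge2$, with a nonlinearity such as $y^3$, this happens at every local minimizer for a generic target, even a nearly attainable one.

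The closest results on multiplicity that we know are [14] and [7], which produce particular data with more than one global solution. The closest genericity result is [9], where a generic linear perturbation of the cost is shown to give a strict bang-bang global minimizer. Generic uniqueness of nearest points goes back to Stechkin [17], and we claim no novelty for these two properties. To our knowledge, the generic equivalence and the generic accumulation of local minimizers are new.

We borrow several classical ideas. Moving the target towards a nearest point is the device of [17]. Lemma 2.6 uses Asplund's convex function [1] and is inspired by the relation between unique projections and prox-regularity [15]. Lemma 2.8 contains an argument of Brøndsted–Rockafellar type [2]. Obtaining infinitely many objects from their persistence and dense creation follows the pattern of Newhouse's theorem on sinks [13].

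Section 2 treats the elliptic problem, section 3 adds an $L^1$ cost, and section 4 is devoted to the heat equation.

## 2. A bang-bang tracking problem.

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2$, and $\|\cdot\|_p$ for the norm of $L^p$. Given a target $d\in L^2(\Omega)$, we study

$$(\mathrm P_1)\qquad \min_{u\in\mathcal U_{ad}}J_d(u)=\frac12\|y_u-d\|^2,\qquad \mathcal U_{ad}=\{u\in L^\infty(\Omega):\alpha\le u\le\beta\},$$

where $\alpha<\beta$ are real numbers and $y_u$ solves

$$-\Delta y+f(y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega. \tag{2.1}$$

Our assumptions are the following.

(A1) $\Omega\subset\mathbb R^n$ is a bounded Lipschitz domain and $n\in\{2,3\}$.

(A2) $f\in C^2(\mathbb R)$ and $f'\ge0$.

We recall some standard facts; see [3] and [11, Chapter 8]. The states are bounded in $H_0^1(\Omega)$ and satisfy $y_\alpha\le y_u\le y_\beta$. Their values thus lie in $[y_-,y_+]=[\min_{\bar\Omega}y_\alpha,\max_{\bar\Omega}y_\beta]$, and $C_f$ will denote the maximum of $|f''|$ on this interval. Weak convergence of feasible controls implies uniform convergence of their states. Hence $\|y_u-y_{u'}\|$ is a metric for the weak topology of $\mathcal U_{ad}$, which is compact. *Open sets, closures, and diameters in $\mathcal U_{ad}$ refer to this metric.* Local minimizers are understood in the $L^2$ sense, as in [3]. Those that are minimal on a weak neighborhood are called *strong*.

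The space $D=\{\psi\in H_0^1(\Omega):\Delta\psi\in L^2(\Omega)\}$, with norm $\|\Delta\psi\|$, embeds into $H^2_{loc}(\Omega)$ and into a Hölder space on $\bar\Omega$. There is $C_0>0$ such that, for all bounded $a\ge0$, the solution $\psi\in D$ of $-\Delta\psi+a\psi=g\in L^2(\Omega)$ satisfies

$$\|\psi\|_\infty\le C_0\|g\|,\qquad \|\psi\|\le C_0\|g\|_1. \tag{2.2}$$

The second estimate is [3, (2.16)]. It gives

$$\|y_{u'}-y_u\|\le C_0\|u'-u\|_1. \tag{2.3}$$

Set $\mathcal L_u=-\Delta+f'(y_u):D\to L^2(\Omega)$. The linearized state is $z_v=\mathcal L_u^{-1}v$. The adjoint state $\varphi=\varphi_{u,d}=\mathcal L_u^{-1}(y_u-d)\in D$ depends continuously on $(u,d)$, and

$$J_d'(u)v=\int_\Omega\varphi v\,dx,\qquad J_d''(u)v^2=\int_\Omega\big(1-\varphi f''(y_u)\big)z_v^2\,dx. \tag{2.4}$$

The pair $(u,d)$ is *stationary* if $u=\alpha$ a.e. on $\{\varphi>0\}$ and $u=\beta$ a.e. on $\{\varphi<0\}$. Local minimizers are stationary. We will often prescribe the adjoint state: any $\varphi\in D$ equals $\varphi_{u,d}$ for $d=y_u-\mathcal L_u\varphi$.

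For $u,u'\in\mathcal U_{ad}$, we always write $w=y_{u'}-y_u$ and $R=f(y_{u'})-f(y_u)-f'(y_u)w$. Then $|R|\le\frac12C_fw^2$ and $\mathcal L_uw=u'-u-R$, so that

$$J_d(u')-J_d(u)-\frac12\|w\|^2=(y_u-d,w)=\int_\Omega\varphi\,(u'-u-R)\,dx. \tag{2.5}$$

The target $d^t=y_u+t(d-y_u)$ corresponds to the adjoint state $t\varphi$, and

$$J_{d^t}(u')-J_{d^t}(u)=t\,[J_d(u')-J_d(u)]+\frac{1-t}2\|w\|^2. \tag{2.6}$$

For a stationary control $\bar u$ with state $\bar y$, the cone introduced in [3, section 4] is

$$E^\tau_{\bar u}=\{v\in L^2(\Omega):\ v\ge0\text{ if }\bar u=\alpha,\ \ v\le0\text{ if }\bar u=\beta,\ \ J_d'(\bar u)v\le\tau\|z_v\|\},$$

and the second order condition reads

$$\exists\,\delta,\tau>0:\qquad J_d''(\bar u)v^2\ge\delta\|z_v\|^2\quad\forall v\in E^\tau_{\bar u}. \tag{2.7}$$

A set is *residual* if it contains a countable intersection of dense open sets.

**THEOREM 2.1.** *Assume* (A1)–(A2). *There is a residual set $\mathcal G\subset L^2(\Omega)$ such that, for $d\in\mathcal G$, all stationary controls are bang-bang, the global minimizer is unique, and the local minimizers are strict and at most countably many. Moreover, for every local minimizer $\bar u$ the following are equivalent:*

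1. *Condition* (2.7) *holds.*
2. *There are $c,\varepsilon>0$ such that $J_d(u)\ge J_d(\bar u)+c\|y_u-\bar y\|^2$ for all $u\in\mathcal U_{ad}$ with $\|u-\bar u\|\le\varepsilon$.*
3. *Statement 2 holds with some finite exponent $q\geq 2$ in place of $2$.*
4. *Some $L^2$ ball around $\bar u$ contains no other local minimizer.*

By (2.3), growth of any finite order in $\|u-\bar u\|_1$ also implies statement 3.

**THEOREM 2.2.** *Assume in addition that $f$ is not affine on $[y_-,y_+]$. There are nonempty open sets $\mathcal N\subset L^2(\Omega)$ and $O_*\subset\mathcal U_{ad}$ such that, for every $d\in\mathcal N$, all global minimizers lie in $O_*$ and no stationary control in $O_*$ satisfies* (2.7). *For $d\in\mathcal N\cap\mathcal G$, the local minimizers in $O_*$ form a subset of $L^2(\Omega)$ homeomorphic to $\mathbb Q$, and none of them satisfies statement 3.*

We prepare the proofs with six lemmas. Call $d$ *rough* if $\{d=h\}$ is a null set for every $h\in H^1(\Omega)$. Adding an element of $H^1(\Omega)$ preserves this property.

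**LEMMA 2.3.** *The rough targets form a residual set. If $d$ is rough and $(u,d)$ is stationary, then $\{\varphi=0\}$ is null, $u$ is bang-bang, and the weak and $L^2$ neighborhoods of $u$ in $\mathcal U_{ad}$ coincide.*

*Proof.* Let $F_k$ be the set of targets that agree, on a set of measure at least $1/k$, with some $h$ such that $\|h\|_{H^1}\le k$. Rellich's theorem and extraction of a.e. convergent subsequences show that $F_k$ is closed.

Suppose that $d$ is interior to $F_k$, and let $\theta_j(x)$ be the fractional part of $jx_1$. For some $\varepsilon>0$, we have $d+\varepsilon\theta_j=h_j$ on sets of measure at least $1/k$, and we may assume that $h_j\to h$ in $L^2(\Omega)$. Given $\eta>0$, approximating $(h-d)/\varepsilon$ yields a simple function $b$ with $|\{|\theta_j-b|<\eta\}|\ge1/(2k)$ for large $j$. By periodicity, the upper limit of these measures is at most $2\eta|\Omega|$. This is impossible for small $\eta$, so $F_k$ is nowhere dense.

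Almost everywhere on $\{\varphi=0\}$ we have $\Delta\varphi=0$, hence $d=y_u$. This set is therefore null if $d$ is rough. Finally, $\|u'-u\|_1=\int_\Omega\operatorname{sign}(\varphi)(u'-u)\,dx$ is weakly continuous in $u'\in\mathcal U_{ad}$. ∎

For a nonempty open set $O\subset\mathcal U_{ad}$, let $\mathcal M_O(d)$ be the set of minimizers of $J_d$ on $\bar O$. This map has nonempty values and a closed graph. By compactness, $\{d:\mathcal M_O(d)\subset O'\}$ is open whenever $O'$ is open. If $\mathcal M_O(d)\subset O$, its elements are strong local minimizers.

Let $S_O$ be the set of targets $d$ for which there are disjoint nonempty open sets $O_1,O_2\subset O$ with $\mathcal M_{O_i}(d)\subset O_i$, $i=1,2$. Then $S_O$ is open, and every $d\in S_O$ has at least two local minimizers in $O$.

**LEMMA 2.4.** *Let $u$ be a strong local minimizer of $J_d$.*

(a) *If $u$ is strict as a strong local minimizer, $u\in O\setminus\mathcal M_O(d)$, and $\mathcal M_O(d)\subset O$, then $d\in S_O$.*

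(b) *If $B\subset\{\varphi\ne0\}$ is compact and $0<\theta<1$, then for all $u'$ in a neighborhood of $u$,*
$$J_d(u')-J_d(u)\ge\theta\int_B|\varphi||u'-u|\,dx.$$

*Proof.* For (a), take a small ball $O_1$ around $u$ and $O_2=\{u'\in O:J_d(u')<J_d(u)\}$.

For (b), let $u''=u$ on $B$ and $u''=u'$ elsewhere. Then $J_d(u')-J_d(u'')=\int_B\hat\varphi(u'-u)\,dx$, where $\hat\varphi$ is the adjoint state at a point of the segment $[u'',u']$. As $u'\rightharpoonup u$, the whole segment converges weakly to $u$. Thus $\hat\varphi\to\varphi$ uniformly and eventually $J_d(u'')\ge J_d(u)$. It remains to use $\varphi(u'-u)=|\varphi||u'-u|$ and $\min_B|\varphi|>0$. ∎

The next lemma turns a tie between two nearby minimizers into two local minimizers that persist under perturbation.

**LEMMA 2.5.** *Let $K=C_f+1$ and $\operatorname{diam}O<1/(2KC_0)$. If $d$ is rough and $\mathcal M_O(d)\subset O$ contains two different controls, then $d\in\overline{S_O}$.*

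*Proof.* Let $u,u_1$ be these controls and $\varphi=\varphi_{u,d}$. The open set $\{\varphi\neq0\}$ has full measure. Hence there is a smooth $\psi$, with compact support $B$ in this set, such that $|\psi|\le1$ and
$$\int_\Omega\psi(u_1-u)\,dx\le-\frac12\|u_1-u\|_1.$$
Let $d_s$ be the target for which $u$ has the adjoint state $(1-Ks)\varphi+s\psi$. By (2.5),

$$J_{d_s}(u')-J_{d_s}(u)=(1-Ks)[J_d(u')-J_d(u)]+s\int_\Omega\psi(u'-u)\,dx+s\Big[\frac K2\|w\|^2-\int_\Omega\psi R\,dx\Big].$$

The last bracket lies between $\frac12\|w\|^2$ and $K\|w\|^2$. For small $s>0$, Lemma 2.4(b) shows that the first two terms on the right have a nonnegative sum when $u'$ is near $u$. So $u$ is a strict strong local minimizer of $J_{d_s}$.

For $u'=u_1$, the first term vanishes, and (2.3) gives
$$J_{d_s}(u_1)-J_{d_s}(u)\le s\|w\|\Big(K\|w\|-\frac1{2C_0}\Big)<0.$$
Since $d_s\to d$ as $s\to0$, we also have $\mathcal M_O(d_s)\subset O$ for small $s$. Lemma 2.4(a) yields $d_s\in S_O$. ∎

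**LEMMA 2.6.** *Suppose that $\mathcal M_O(\bar d)=\{\bar u\}\subset O$ and that $\mathcal M_O(d)$ is a singleton for all rough $d$ near $\bar d$. Then, for every stationary pair $(u,d)$ near $(\bar u,\bar d)$, the control $u$ is a local minimizer of $J_d$.*

*Proof.* Take an open ball $V$ of radius $r$ around $\bar d$ in which the hypothesis holds and $\mathcal M_O(d)\subset O$. Let $\Phi$ bound $\|\varphi_{u,d}\|_\infty$ on $\mathcal U_{ad}\times V$, and fix $\lambda>C_f\Phi$. The function
$$\sigma(d)=\max_{u\in\bar O}\Big\{(d,y_u)-\frac12\|y_u\|^2\Big\}$$
is convex and Lipschitz. By the formula for the subdifferential of a maximum over a compact set, $\partial\sigma(d)$ is the closed convex hull of $\{y_u:u\in\mathcal M_O(d)\}$. In particular, $\partial\sigma(d)\subset H_0^1(\Omega)$. The resolvent $\mathcal T=(\mathrm{Id}+\lambda\partial\sigma)^{-1}$ is everywhere defined and nonexpansive, and $\mathcal T(\bar d+\lambda\bar y)=\bar d$.

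Let $(u,d)$ be stationary with $\|d-\bar d\|+\lambda\|y_u-\bar y\|<r$. Choose rough functions $h_k\to d+\lambda y_u$. The targets $d_k=\mathcal Th_k$ converge to some $d'\in V$, and they are rough because $h_k-d_k\in H_0^1(\Omega)$. For large $k$, it follows that $\mathcal M_O(d_k)=\{u_k\}$ and $d_k+\lambda y_{u_k}=h_k$. Passing to the limit along a subsequence, we find $u'\in\mathcal M_O(d')\subset O$ with $d'-d=-\lambda w$.

Both $(u,d)$ and $(u',d')$ are stationary, so (2.5) gives
$$(y_u-d,w)\ge-\frac{C_f\Phi}2\|w\|^2,\qquad -(y_{u'}-d',w)\ge-\frac{C_f\Phi}2\|w\|^2.$$
Adding these inequalities, we get $(1+\lambda)\|w\|^2\le C_f\Phi\|w\|^2$. Hence $(u,d)=(u',d')$, and $u\in\mathcal M_O(d)\subset O$. ∎

The following lemma is the only step in the proof of Theorem 2.1 that needs $n\ge2$.

**LEMMA 2.7.** *Let $\psi\in D$ and let $x_1,\dots,x_m\in\Omega$ be distinct. Then $\psi$ is a limit in $D$ of functions that equal $\psi(x_i)$ in a neighborhood of each $x_i$.*

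*Proof.* Let $D_0$ be the subspace of functions that are constant near each $x_i$, and let $g\in L^2(\Omega)$ be orthogonal to $\Delta D_0$. Then $\Delta g\in H^{-2}_{loc}(\Omega)$ is supported in $\{x_1,\dots,x_m\}$. For $n\ge2$, a polynomial $P$ with $\int|P(\xi)|^2(1+|\xi|)^{-4}d\xi<\infty$ is constant. By Fourier transformation, $\Delta g$ is therefore a combination of Dirac masses. Testing with cutoff functions in $D_0$ shows that their coefficients vanish.

Thus $(g,\Delta\zeta)=0$ for every compactly supported $\zeta\in H^2(\Omega)$. Each element of $D$ is the sum of such a $\zeta$ and an element of $D_0$, so $g=0$ and $D_0$ is dense. Since convergence in $D$ implies uniform convergence, the values at the $x_i$ can be corrected by adding small multiples of fixed cutoff functions. ∎

For $x\in\bar\Omega$, define the Green function $G^u_x\in L^2(\Omega)$ by $(G_x^u,g)=(\mathcal L_u^{-1}g)(x)$. Then $\|G_x^u\|\le C_0$, the map $x\mapsto G^u_x$ is Hölder continuous, and $z_v=\int_\Omega v(x)G^u_x\,dx$. The Green functions of distinct points of $\Omega$ are linearly independent.

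**LEMMA 2.8.** *Let $(\bar u,\bar d)$ be stationary, with $\bar d$ rough. If the conclusion of Lemma 2.6 holds, then so does* (2.7).

*Proof.* Write $\bar\varphi=\varphi_{\bar u,\bar d}$, $G_x=G_x^{\bar u}$, and $z_v=\mathcal L_{\bar u}^{-1}v$.

*Step 1.* Let $v\in E^\tau_{\bar u}$ with $\|z_v\|=1$. We construct $\varphi\in D$ and $\tilde v\in L^\infty(\Omega)$ such that

$$\varphi\tilde v=0,\qquad\|\mathcal L_{\bar u}(\varphi-\bar\varphi)\|\le3\sqrt\tau,\qquad\|z_{\tilde v}-z_v\|\le3\sqrt\tau. \tag{2.8}$$

Partition $\{\bar\varphi>0\}$ and $\{\bar\varphi<0\}$ into finitely many measurable sets $\Omega_i$. Pick $x_i\in\Omega_i$ and put $m_i=\int_{\Omega_i}v\,dx$. Then $m_i\bar\varphi(x_i)\ge0$. If the diameters of the $\Omega_i$ are small, we also have
$$\Big\|\sum_i m_iG_{x_i}-z_v\Big\|^2\le\tau,\qquad\sum_im_i\bar\varphi(x_i)\le2\tau.$$
Let $a$ solve the finite-dimensional problem
$$\min\ \frac12\Big\|\sum_ia_iG_{x_i}-z_v\Big\|^2+\sum_ia_i\bar\varphi(x_i)\quad\text{subject to }a_i\bar\varphi(x_i)\ge0\ \text{ for all } i,$$
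and set $\tilde z=\sum_ia_iG_{x_i}$. Comparison with $m$ gives $\|\tilde z-z_v\|^2\le5\tau$.

If $a_i\ne0$, the $i$th constraint is inactive, so $(G_{x_i},\tilde z-z_v)+\bar\varphi(x_i)=0$. This says that $\bar\varphi+\mathcal L_{\bar u}^{-1}(\tilde z-z_v)$ vanishes at $x_i$. By Lemma 2.7, we can approximate this function by some $\varphi$ that vanishes near all these points. Spreading each mass $a_i\neq 0$ uniformly over a small ball around $x_i$ defines $\tilde v$ and gives (2.8).

*Step 2.* If (2.7) fails, there are $v_k\in E^{1/k}_{\bar u}$ with $\|z_{v_k}\|=1$ and $J_{\bar d}''(\bar u)v_k^2<1/k$. Take $\varphi_k,\tilde v_k$ from Step 1. Let $u_k$ equal $\alpha$, $\beta$, or $(\alpha+\beta)/2$ according to whether $\varphi_k$ is positive, negative, or zero. Since $\{\bar\varphi=0\}$ is null, $u_k\to\bar u$ a.e.

Fix $t>1$ close to $1$ and set $d_k=y_{u_k}-t\mathcal L_{u_k}\varphi_k$. The pairs $(u_k,d_k)$ are stationary and, for large $k$, close to $(\bar u,\bar d)$. So $u_k$ is a local minimizer of $J_{d_k}$. As $u_k\pm\varepsilon\tilde v_k$ is feasible for small $\varepsilon$, we obtain
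$$\int_\Omega\big(1-t\varphi_kf''(y_{u_k})\big)\zeta_k^2\,dx\ge0,\qquad\zeta_k=\mathcal L_{u_k}^{-1}\tilde v_k.$$
Moreover, $\zeta_k-z_{\tilde v_k}=\mathcal L_{u_k}^{-1}[(f'(\bar y)-f'(y_{u_k}))z_{\tilde v_k}]\to0$ in $L^2(\Omega)$. With (2.8), this yields
$$0\le\liminf_{k\to\infty}\int_\Omega\big(1-t\bar\varphi f''(\bar y)\big)z_{v_k}^2\,dx=\liminf_{k\to\infty}\,tJ_{\bar d}''(\bar u)v_k^2+1-t<0,$$
which is absurd. ∎

*Proof of Theorem 2.1.* Fix a countable base $\mathcal B$ of nonempty open subsets of $\mathcal U_{ad}$, with $\mathcal U_{ad}\in\mathcal B$. For $O\in\mathcal B$ and $k\geq1$, define
$$A_{O,k}=\{d:\operatorname{diam}\mathcal M_O(d)<1/k\},$$
$$H_{O,k}=\Big\{d:\ \exists u\in\bar O\text{ with }J_d(u')\ge J_d(u)+\tfrac1k\|y_{u'}-y_u\|^k\ \ \forall u'\in\bar O\Big\}.$$
The set $A_{O,k}$ is open. It is dense by (2.6), applied with $u\in\mathcal M_O(d)$ and $t\nearrow1$. The set $H_{O,k}$ is closed by compactness of $\bar O$.

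Let $\mathcal G$ consist of the rough targets that lie in every $A_{O,k}$ and in none of the boundaries $\partial S_O$ and $\partial H_{O,k}$. These boundaries are nowhere dense, so $\mathcal G$ is residual.

Let $d\in\mathcal G$. Every $\mathcal M_O(d)$, $O\in\mathcal B$, is a singleton. By Lemma 2.3, each local minimizer $\bar u$ is strong, so $\mathcal M_O(d)=\{\bar u\}$ for all small $O\in\mathcal B$ containing $\bar u$. This proves the first assertions.

$1\Rightarrow2$ *and* $1\Rightarrow4$. This part is essentially known [3], [4]. Let $u\rightharpoonup\bar u$, $v=u-\bar u$, and $w=y_u-\bar y$. By (2.2), $\|w-z_v\|\le\frac12C_0C_f\|w\|^2$. Since $w\to0$ uniformly, (2.5) gives

$$J_d(u)-J_d(\bar u)=J_d'(\bar u)v+\tfrac12J_d''(\bar u)v^2+o(\|w\|^2). \tag{2.9}$$

We have $J_d'(\bar u)v\ge0$ and, for $u$ near $\bar u$,
$$J_d'(\bar u)v+J_d''(\bar u)v^2\ge\delta\|z_v\|^2.$$
Indeed, this follows from (2.7) if $v\in E^\tau_{\bar u}$, and from $J_d'(\bar u)v>\tau\|z_v\|$ otherwise. Hence 2 holds. If $u$ is also stationary, then (2.5) based at $u$, together with the uniform convergence of the adjoint states, gives $J_d(\bar u)-J_d(u)\ge\frac12J_d''(\bar u)v^2+o(\|w\|^2)$. Adding (2.9), we find $0\ge(\delta+o(1))\|w\|^2$, which proves 4.

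The implication $2\Rightarrow3$ is trivial. By Lemmas 2.6 and 2.8, it remains to derive the hypothesis of Lemma 2.6 from each of 3 and 4.

$3\Rightarrow1$. For small $O\ni\bar u$ and large $k$, we have $d\in H_{O,k}$. As $d\in\mathcal G$, it is an interior point of this set. So $\mathcal M_O$ is single-valued near $d$.

$4\Rightarrow1$. For small $O\ni\bar u$, we have $d\notin S_O$. As $d\in\mathcal G$, a neighborhood of $d$ is disjoint from $\overline{S_O}$. By Lemma 2.5, $\mathcal M_O(d')$ is a singleton for all rough $d'$ near $d$. ∎

*Proof of Theorem 2.2.* Every nonzero value in $[y_-,y_+]$ is taken in $\Omega$ by $y_\alpha$ or $y_\beta$. Hence there are a constant control $u_0\in\{\alpha,\beta\}$ and $x_0\in\Omega$ with $f''(y_{u_0}(x_0))\ne0$. Let $e=\pm1$ be the sign of this number. Choose an open set $O_*\ni u_0$ and a ball around $x_0$ on which $ef''(y_u)\ge c>0$ for all $u\in O_*$. The control $u_0$ is the only minimizer of $(e_0,y_u)$, where $e_0=1$ if $u_0=\alpha$ and $e_0=-1$ if $u_0=\beta$.

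Put $g(r)=1/r$ if $n=3$ and $g(r)=\log(2\operatorname{diam}\Omega/r)$ if $n=2$, and let $B_r$ be the ball of radius $r$ around $x_0$. Comparison with operators with constant potential gives, uniformly in $u$ and for small $r$,
$$0\le G^u_x(x')\le Cg(|x-x'|)\ \text{ on }\Omega\times\Omega,\qquad G^u_x(x')\ge c'g(r)\ \text{ on }B_r\times B_r.$$

Fix $M>C_0|\Omega|^{1/2}$. Choose nonnegative $P_r,N_r\in C_c^\infty(B_r)$ with disjoint supports and
$$\int_\Omega P_r\,dx=g(r)^{-3/2},\qquad P_r\le Cr^{-n}g(r)^{-3/2},\qquad\max N_r=M.$$
Set $\psi=e(P_r-N_r)$ and $\eta=e_0-\Delta\psi$. For small $r$, the following three properties hold.

(i) *All minimizers of $(\eta,y_u)$ lie in $O_*$.* Indeed, $(\eta,y_u)=(e_0,y_u)+(\psi,u-f(y_u))$ and $\|\psi\|_1\to0$.

(ii) $\max_u\|\mathcal L_u^{-1}\eta-\psi\|_\infty<M$. Indeed, $\mathcal L_u^{-1}\eta-\psi=\mathcal L_u^{-1}e_0-\mathcal L_u^{-1}(f'(y_u)\psi)$. The first term is bounded by $C_0|\Omega|^{1/2}$, and the second is $O(g(r)^{-1/2})$ by the upper bound on $G_x^u$.

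(iii) *A continuous $\phi$ with $\|\phi-\psi\|_\infty<M$ has a zero in $B_r$, and*
$$\int_\Omega\phi f''(y_u)(G^u_x)^2\,dx'\ge1\qquad\forall x\in B_r,\ u\in O_*.$$
Indeed, $\phi$ changes sign in $B_r$ because $\max N_r=M$ and $\max P_r\to\infty$. The integral is at least $c\,c'^2g(r)^{1/2}-2MC_fC_0^2$.

Fix such an $r$. For $\Lambda>C_0^2$, consider the open set
$$\mathcal N=\Big\{d:\ \mathcal M_{\mathcal U_{ad}}(d)\subset O_*,\ \ \max_u\|\Lambda^{-1}\varphi_{u,d}-\psi\|_\infty<M\Big\}.$$
By (i) and (ii), it contains $-\Lambda\eta$ if $\Lambda$ is large.

Let $d\in\mathcal N$ and let $u\in O_*$ be stationary. By (iii), $\varphi$ has a zero $x\in\Omega$ with
$$\int_\Omega\big(1-\varphi f''(y_u)\big)(G_x^u)^2\,dx'\le C_0^2-\Lambda<0.$$
Every ball around $x$ contains a set $\omega$ of positive measure on which $u<\beta$, or one on which $u>\alpha$. Take $v=\pm\mathbf 1_\omega/|\omega|$ accordingly. As the ball shrinks, $J_d'(u)v\to0$ and $\pm z_v\to G_x^u\neq0$. Thus every cone $E^\tau_u$ contains a direction with $J_d''(u)v^2<0$.

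If also $d\in\mathcal G$, Theorem 2.1 shows that the local minimizers in $O_*$ violate 3 and form a nonempty countable set without isolated points. By Sierpiński's theorem, every such metric space is homeomorphic to $\mathbb Q$. ∎

**COROLLARY 2.9.** *Under the assumptions of Theorem 2.2, for every $m$ there is an open dense subset of $\mathcal N$ on which $(\mathrm P_1)$ has at least $m$ local minimizers. In particular, this occurs for some targets in $C_c^\infty(\Omega)$.*

*Proof.* For $d\in\mathcal N\cap\mathcal G$, there are $m$ disjoint open sets with $\mathcal M_{O_i}(d)\subset O_i$. These inclusions persist near $d$. ∎

## 3. A bang-bang-bang tracking problem.

Let now $\alpha<0<\beta$, $\mu>0$, and $j(u)=\|u\|_1$. We consider

$$(\mathrm P_2)\qquad\min_{u\in\mathcal U_{ad}}I(u)=J_d(u)+\mu j(u).$$

The cone of [3, section 3] is obtained from $E^\tau_{\bar u}$ by replacing $J_d'(\bar u)v$ with $J_d'(\bar u)v+\mu j'(\bar u;v)$. In this section, (2.7) refers to that cone.

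**THEOREM 3.1.** *Under their respective assumptions, Theorems 2.1 and 2.2 hold for $(\mathrm P_2)$ with the following changes: $\mathcal G$ and $\mathcal N$ are sets of pairs $(d,\mu)\in L^2(\Omega)\times(0,\infty)$, growth refers to $I$, and "bang-bang" means "with values in $\{\alpha,0,\beta\}$."*

*Proof.* To have a weakly continuous cost, we write $u=p+q$ with $0\le p\le\beta$ and $\alpha\le q\le0$. On this weakly compact set of pairs we minimize
$$\hat I(p,q)=J_d(p+q)+\mu\int_\Omega(p-q)\,dx.$$
Then $\hat I(p,q)\ge I(p+q)$, with equality exactly when $pq=0$ a.e. The switching functions of $p$ and $q$ are $\varphi+\mu$ and $\varphi-\mu$, so stationary points satisfy $pq=0$. Hence the stationary points, the $L^2$ local minimizers, and the growth properties of $I$ and $\hat I$ correspond to each other.

We repeat section 2 for $\hat I$, using the weak topology of pairs and still measuring diameters by states. A stationary point has smaller cost than every other pair with the same state. Thus uniqueness or strictness in terms of states implies the same in terms of pairs. The remaining changes are as follows.

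*Scaling.* The cost difference in (2.5) acquires a term linear in $\mu$. Whenever $\varphi$ is multiplied by $t$ or by $1-Ks$, we multiply $\mu$ by the same factor. This preserves (2.6) and the identity in Lemma 2.5.

*Lemmas 2.3–2.5.* Replace $\{\varphi=0\}$ by $\{|\varphi|=\mu\}$, and the weight $|\varphi|$ by $\big||\varphi|-\mu\big|$. Almost everywhere on $\{\varphi=\pm\mu\}$, the target equals $y_u\mp\mu f'(y_u)\in H^1(\Omega)$. So these sets are null for rough $d$, and $p$ and $q$ are both bang-bang.

*Lemma 2.6.* Subtract $\mu\int_\Omega(p-q)\,dx$ inside the maximum defining $\sigma$. Then $|\sigma_\mu-\sigma_{\bar\mu}|\le C|\mu-\bar\mu|$, so the resolvents differ uniformly by $O(|\mu-\bar\mu|^{1/2})$, and $d'$ still lies in $V$. The terms containing $\mu$ cancel when the last two inequalities are added.

*Lemma 2.8.* Let $e(x)=\pm1$ be the sign of $\bar u(x)$ if $\bar u(x)\ne0$, and that of $v(x)$ otherwise, with $e(x)=1$ if both vanish. Then
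$$J_d'(\bar u)v+\mu j'(\bar u;v)=\int_\Omega(\bar\varphi+\mu e)v\,dx,$$
with a nonnegative integrand. Choose the $\Omega_i$ so that $e$ and the sign of $\bar\varphi+\mu e$ are constant on each of them, and replace $\bar\varphi(x_i)$ by $\bar\varphi(x_i)+\mu e(x_i)$. Step 1 then gives $|\varphi|=\mu$ on the support of $\tilde v$. In Step 2, define $u_k$ by the switching rule, with $u_k=\alpha/2$ where $\varphi_k=\mu$ and $u_k=\beta/2$ where $\varphi_k=-\mu$. Since $j(u_k+\varepsilon\tilde v_k)$ is affine for small $|\varepsilon|$, the conclusion is unchanged.

*Theorem 2.1.* In (2.9), add $\mu j'(\bar u;v)$ to the first order term. By convexity of $j$, this gives a lower bound for $I(u)-I(\bar u)$, which is all that is used.

*Theorem 2.2.* Require in the definition of $\mathcal N$ also that $\max_u\|\Lambda^{-1}(\varphi_{u,d}-\mu)-\psi\|_\infty<M$. For any fixed $\mu$, the pair $(-\Lambda\eta,\mu)$ belongs to $\mathcal N$ when $\Lambda$ is large. Property (iii) now provides $x\in B_r$ with $\varphi(x)=\mu$, and $u\le0$ near $x$. Take $v=\mathbf 1_\omega/|\omega|$ with $\omega\subset\{u<0\}$, or $v=-\mathbf 1_\omega/|\omega|$ with $\omega\subset\{u=0\}$. In both cases the first order term is $\int_\Omega(\varphi-\mu)v\,dx$, which tends to zero. ∎

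## 4. A parabolic tracking problem.

It is observed in [3, section 4] that the $L^1$–$L^2$ estimate in (2.2) is lost for parabolic equations. We show that its loss removes the regular case of Theorem 2.1 altogether.

Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain and $Q=\Omega\times(0,T)$. Problem $(\mathrm P_3)$ is $(\mathrm P_1)$ with $Q$ in place of $\Omega$ and with the state equation
$$\partial_ty-\Delta y+f(y)=u\ \text{ in }Q,\qquad y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(\cdot,0)=0.$$

**THEOREM 4.1.** *Let $n\ge2$, assume* (A2), *and suppose that $f$ is affine on no interval. For all $d$ in a residual subset of $L^2(Q)$, the local minimizers of $(\mathrm P_3)$ are strict and bang-bang, and they form a subset of $L^2(Q)$ homeomorphic to $\mathbb Q$. None of them satisfies statement 3 of Theorem 2.1.*

We use the standard parabolic estimates [12]. The states belong to $H^1(Q)$, and weak convergence of feasible controls implies their uniform convergence. The adjoint state solves
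$$\mathcal L_u^*\varphi:=-\partial_t\varphi-\Delta\varphi+f'(y_u)\varphi=y_u-d$$
with zero lateral and final values. Both $\partial_t\varphi$ and $D_x^2\varphi$ are locally square integrable, and they vanish a.e. on $\{\varphi=0\}$. The linear solution operators map $L^s(Q)$ boundedly into $C(\bar Q)$ for $s>1+n/2$, uniformly in $u$. If $d$ is bounded, then $\nabla\varphi$ is locally bounded and $\varphi\in C(\bar Q)$ depends continuously on $u$.

Consequently, (2.5), (2.6), Lemma 2.3, the construction of $\mathcal G$, and the first assertions of Theorem 2.1 carry over. So do (2.4), for bounded directions, and Lemma 2.4, provided that $d$ is bounded.

A *profile* is a function $\chi\in C_c^\infty(\mathbb R^{n+1})$ with $0\le\chi\le1$ that equals $1$ near the origin. Given $\xi_0=(x_0,t_0)\in Q$ and a function $h$ on $\mathbb R^{n+1}$, put $h_r(x,t)=h((x-x_0)/r,(t-t_0)/r^2)$. Then

$$\|(\partial_t+\Delta)\chi_r\|=r^{(n-2)/2}\|(\partial_t+\Delta)\chi\|,\qquad\|\nabla\chi_r\|=O(r^{n/2}). \tag{4.1}$$

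If $n\ge3$, the first norm tends to zero with $r$. If $n=2$, it can be made arbitrarily small by the choice of profile: averaging $m$ parabolic dilates whose derivatives have disjoint supports divides it by $\sqrt m$.

**LEMMA 4.2.** *There is $\kappa_0\geq1$, depending only on $n\ge2$, with the following property. Let $d$ be bounded, $\varphi=\varphi_{u,d}$, and $\kappa:=\varphi(\xi_0)f''(y_u(\xi_0))>\kappa_0$. For every $\varepsilon>0$, there are $\rho,v\in C_c^\infty(Q)$, supported within distance $\varepsilon$ of $\xi_0$, such that $0\le\rho\le1$, $v\ge0$, $\rho=1$ on $\operatorname{supp}v$, and*
$$\|\mathcal L_u^*(\rho\varphi)\|<\varepsilon,\qquad\int_Q\big(1-(1-\rho)\varphi f''(y_u)\big)z_v^2\,dx\,dt<0.$$

*Proof.* Take a profile $\chi$ and a smooth nonzero $h\ge0$ supported in $\{\chi=1\}$. Set $\rho=\chi_r$ and $v=r^{-2}h_r$. We have
$$\mathcal L_u^*(\rho\varphi)=\rho\mathcal L_u^*\varphi-2\nabla\rho\cdot\nabla\varphi-\varphi(\partial_t+\Delta)\rho.$$
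By (4.1), the first inequality holds for small $r$, with any profile if $n\ge3$ and with a suitable one if $n=2$.

Let $Z$ be the space-time convolution of $h$ with the heat kernel. It is bounded, and $\int Z(x,t)^2dx$ is of exact order $t^{-n/2}$ as $t\to\infty$. Thus $Z\in L^2(\mathbb R^{n+1})$ if and only if $n\ge3$. The function $Z_r$ solves the heat equation with source $v$, and $Z_r=O(r^n)$ outside any fixed neighborhood of $\xi_0$. By comparison, $0\le z_v\le Z_r$. The difference $Z_r-z_v$ has boundary values $O(r^n)$ and source $f'(y_u)z_v$, which tends to zero in every $L^s(Q)$, $s<\infty$. Hence $Z_r-z_v\to0$ uniformly in $Q$.

If $n\ge3$, we fix $\chi$ and $h$ once and for all. By dominated convergence, the integral in the statement, divided by $r^{n+2}$, tends to $\int(1-\kappa(1-\chi))Z^2$. It suffices to take $\kappa_0=\int Z^2/\int(1-\chi)Z^2$.

If $n=2$, we take $\kappa_0=1$, regardless of the profile. Let $W$ be a neighborhood of $\xi_0$ on which $1-\varphi f''(y_u)\le-c<0$. The integral of $z_v^2$ over $(Q\setminus W)\cup\operatorname{supp}\rho$ is $O(r^4)$, whereas $r^{-4}\|z_v\|^2\to\infty$ by Fatou's lemma. The negative contribution of $W\setminus\operatorname{supp}\rho$ therefore dominates. ∎

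*Proof of Theorem 4.1.*

*Step 1: large values of the adjoint state.* Let $d_0$ be bounded, $\xi_0\in Q$, and $b\in\mathbb R$. For $\hat d=d_0+b(\partial_t+\Delta)\chi_r$, we have
$$\varphi_{u,\hat d}=\varphi_{u,d_0}+b\chi_r-b(\mathcal L_u^*)^{-1}(f'(y_u)\chi_r).$$
The first term on the right is bounded uniformly in $u$, and the last one tends to zero uniformly as $r\to0$. Choose first $b$, and then $\chi$ and $r$ according to (4.1). This shows that every nonempty open subset of $L^2(Q)$ contains a bounded target for which $\varphi_{u,\hat d}(\xi_0)$ has a prescribed sign and is as large as we wish, for all $u$ at once.

In particular, the closed set of targets for which $u\equiv\alpha$ or $u\equiv\beta$ is stationary is nowhere dense. We remove it from $\mathcal G$.

Let $d\in\mathcal G$ and let $\bar u$ be a local minimizer. Take any small $O\in\mathcal B$ with $\mathcal M_O(d)=\{\bar u\}\subset O$, and any open neighborhood $V$ of $d$ on which $\mathcal M_O(\cdot)\subset O$. We will show that $V$ contains a target in $S_O$ and a target at which $\mathcal M_O$ is not a singleton.

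The control $\bar u$ is bang-bang and nonconstant, so $\bar y$ is nonconstant. Hence $f''(\bar y(\xi_0))\ne0$ for some $\xi_0\in Q$. After shrinking $V$, the numbers $f''(y_u(\xi_0))$ with $u\in\mathcal M_O(d')$ and $d'\in V$ have a fixed sign and stay away from zero. Thus there are a bounded $\hat d\in V$ and $u\in\mathcal M_O(\hat d)$ such that $\varphi=\varphi_{u,\hat d}$ satisfies $\varphi(\xi_0)f''(y_u(\xi_0))>\kappa_0$. By (2.6) with $t$ slightly below $1$, we may also assume that $\mathcal M_O(\hat d)=\{u\}$.

*Step 2: creation of a second minimizer.* Take $\rho,v$ from Lemma 4.2 and put
$$d_s=\hat d+s\mathcal L_u^*(\rho\varphi),\qquad0\le s\le1.$$
If $\varepsilon$ is small, all $d_s$ belong to $V$, and on $B=\operatorname{supp}\rho$ the functions $\varphi$ and $f''(y_u)$ have the same constant nonzero sign. In particular, $u$ equals a single bound on $B$, so $v$ or $-v$ is a feasible direction.

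The adjoint state of $(u,d_s)$ is $(1-s\rho)\varphi$. Hence $J_{d_1}'(u)v=0$ and $J_{d_1}''(u)v^2<0$. It follows that $u\notin\mathcal M_O(d_1)$, and so $u\notin\mathcal M_O(d_{s_1})$ for some $s_1<1$.

Fix $\theta\in(s_1,1)$. For $u'$ near $u$, we have $\varphi R\ge0$ on $B$. By (2.5) and Lemma 2.4(b), there is an open neighborhood $O'\subset O$ of $u$ such that
$$J_{d_s}(u')-J_{d_s}(u)\ge J_{\hat d}(u')-J_{\hat d}(u)-s\int_B|\varphi||u'-u|\ge\Big(1-\frac s\theta\Big)\big[J_{\hat d}(u')-J_{\hat d}(u)\big]>0$$
for all $u'\in O'\setminus\{u\}$ and $0\le s\le s_1$. Lemma 2.4(a) gives $d_{s_1}\in S_O$.

Let $s_*<s_1$ be the largest $s\le s_1$ with $u\in\mathcal M_O(d_s)$. For $s\in(s_*,s_1]$, the set $\mathcal M_O(d_s)$ is disjoint from $O'$. Letting $s\searrow s_*$, we obtain a second element of $\mathcal M_O(d_{s_*})$.

*Step 3: conclusion.* Since $V$ was arbitrary, $d$ belongs to $\overline{S_O}$ and is interior to no $H_{O,k}$. By the definition of $\mathcal G$, we have $d\in S_O$ and $d\notin H_{O,k}$ for all $k$. This holds for all small $O\ni\bar u$, so $\bar u$ is not isolated and violates statement 3. Sierpiński's theorem completes the proof. ∎

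## 5. Final remarks.

In Theorem 2.1, "residual" cannot be improved to "open and dense." By (2.6), the global minimizer has quadratic growth for a dense set of targets, while it violates (2.7) throughout $\mathcal N$.

The regular case also occurs on an open set. If $C_f\|\varphi\|_\infty<1$ at a stationary pair, then (2.4) gives (2.7), and (2.5) gives global quadratic growth. By (2.2), this applies to the global minimizer of $(\mathrm P_1)$ whenever $d$ is sufficiently close to an attainable state. The first estimate in (2.2) also holds for the heat equation with $n=1$, so the assumption $n\ge2$ in Theorem 4.1 is sharp.

Our results concern Baire category in $L^2$. They make no assertion about almost every target with respect to a measure, or about generic targets in smoother spaces. Lemma 2.7 fails in any topology that controls $\nabla\varphi$ locally uniformly, which is the setting of the surface term in [8], [18]. For smooth targets, we only obtain the finite multiplicities of Corollary 2.9.

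Finally, the negative directions in the proof of Theorem 2.2 are supported where $|\varphi|$ is small. Hence the condition [3, (2.12)], which uses a cone defined by the support of the directions, also fails there. We have proved generic necessity only for the cone $E^\tau_{\bar u}$ and its sparse analogue.
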